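\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}

\title[Stopping games with private information and priority]{On Zero-sum Stopping Games with Private Information and Priority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a probability space with two arbitrary filtrations, one for each player, we study zero-sum games on $[0,T]$ in which the players may stop any number of times, every stop is seen by the opponent, and ties go to the maximizer. We show that the game has a value for every bounded measurable payoff that is upper semicontinuous in the sequence of stops. The strategies are randomized. As in the stopping game of Bayraktar and Zhou, they are subject to an almost sure consistency condition and need not be jointly measurable in the state and the observed stops. Jointly measurable strategies suffice when the information consists of a public part and two private parts, on standard Borel spaces, whose joint law has a density with respect to a product measure. We show by examples that they do not suffice in general, and that the value can fail to exist if ties are broken by any nondegenerate lottery.
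\end{abstract}

\maketitle

\section{Introduction}

Let $(\Omega,\F,P)$ carry two filtrations $\mathbb F$ and $\mathbb G$. A maximizer (he) observes $\mathbb F$ and stops at a time $t$. A minimizer (she) observes $\mathbb G$ and stops at a time $s$. The payoff $U(s,t)$ depends on both times, so the game continues after the first stop and the remaining player can react to it.

Suppose first that $\mathbb F=\mathbb G$ and that time is discrete. Bayraktar and Zhou \cite{BZ1} showed that such a game has a value once the same player is designated to act first at every date:
\begin{equation}\label{BZ}
\inf_{\Rho\in\bT^{ii}}\sup_{\tau}\E[U(\Rho(\tau),\tau)]=\sup_{\Tau\in\bT^i}\inf_{\rho}\E[U(\rho,\Tau(\rho))].
\end{equation}
Here a strategy is a non-anticipative map from stopping times to stopping times. A strategy in $\bT^{ii}$ may answer a stop at the same date, and a strategy in $\bT^i$ only later.

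In continuous time this priority may seem to be of little consequence. For uniformly right-continuous payoffs the two classes give the same values \cite{BZ2}. A Dynkin game with right-continuous payoffs has a value in randomized stopping times, whatever is paid at a tie \cite{LS}. Both facts concern a common filtration. With private information, the treatment of ties can decide whether there is a value.

\begin{example}\label{lottery}
Let $p\in(0,1)$ and $M\geq\max\{1/p,1/(1-p)\}$. Let $X$ and $Y$ be independent and uniform on $\{-M,1\}$. The maximizer knows $X$, the minimizer knows $Y$, and
$$U(s,t)=XY\big(1_{\{t<s\}}+p1_{\{t=s\}}\big),\quad s,t\in[0,1].$$
Thus $XY$ is paid if the maximizer is first, and he wins a tie with probability $p$. Fix any randomized strategy of one player, and let $\alpha$ and $\alpha'$ be the probabilities that its types $-M$ and $1$ stop at $0$. Let the opponent stop at $0$ with type $-M$ and at $\eta>0$ with type $1$. If the fixed player is the minimizer, then as $\eta\downarrow0$,
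$$4\E U\to(M-1)^2-(M(1-p)-1)(M\alpha-\alpha')\geq M^2p-M+1.$$
If the fixed player is the maximizer, then
$$4\E U\to(Mp-1)(M\alpha-\alpha')\leq M^2p-M.$$
Hence the upper and lower values differ by at least $1/4$.
\end{example}

This leaves the rules $p=0$ and $p=1$, which give one player priority. We show that priority is enough, for any two filtrations and any number of observed stops. If the maximizer has priority, and the payoff is bounded, measurable and upper semicontinuous in the sequence of stops, then the game has a value in the strategies of Definition \ref{strategy} (Theorem \ref{t1}). The sequence records who stopped in which order, so the payoff may jump in either direction when two stops change places. In particular, the analogue of \eqref{BZ} holds in continuous time with private information when $U$ is continuous on either side of the diagonal, up to the diagonal (Corollary \ref{c1}).

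The reduction to a Dynkin game used in \cite{BZ1,BZ2} is not available here. The time of a stop reveals information, so the worth of a stop depends on the whole strategy that produced it. Moreover, that time is a real number observed without noise, and the laws that the opponent can give it are not dominated by one measure. This makes a second feature of \cite{BZ1,BZ2} important. Their strategies are maps on random times, subject only to almost sure consistency, and we define ours in the same spirit. Jointly measurable strategies suffice when the public and private sources of information are independent up to a density. Without this assumption there is a game, covered by Theorem \ref{t1}, that has no value in jointly measurable strategies (Theorem \ref{t2}).

Zero-sum stopping games with private information have been studied in \cite{Grun,GG,DEG,DHP}. For general filtrations, De Angelis, Merkulov and Palczewski \cite{DMP} prove the existence of a value when the payoffs are ordered, so that each player prefers the other to stop. They allow c\`adl\`ag payoffs under a condition on predictable jumps, and give counterexamples outside their assumptions. The saddle points are characterized in \cite{DPS}. All of these games end at the first stop. Games that continue after a stop are treated in \cite{BZ1,BZ2,Zhou}, with a common filtration. We know of no earlier result that combines arbitrary private filtrations, continued play, and payoffs that depend on the order of the stops.

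From Touzi and Vieille \cite{TV} and from \cite{DMP} we take the idea of smoothing one player's stopping time and applying a minimax theorem. The new difficulty is that a smoothed stop is a different signal, and can provoke a different reaction. We therefore remove the smoothing one round at a time. This rests on the stability of best-reply values in Lemma \ref{key}.

Section 2 describes the game and states the results. Section 3 contains three applications. Theorem \ref{t1} is proved in Section 4, and Theorem \ref{t2} in Section 5.

\section{The setup and the main results}

Let $T\in(0,\infty)$, and let $\mathbb F=(\F_t)_{t\in[0,T]}$ and $\mathbb G=(\G_t)_{t\in[0,T]}$ be filtrations on $(\Omega,\F,P)$. We assume no relation between them, and neither completeness nor right continuity. Let $A$ and $B$ be nonempty compact metric spaces of marks. A \emph{stop} is a pair $(t,e)\in[0,T]\times(A\sqcup B)$. It belongs to the maximizer if $e\in A$ and to the minimizer if $e\in B$.

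For $k\in\{0,1,\dotsc,\infty\}$, let $H_k$ be the set of sequences of $k$ stops with nondecreasing times. It is compact in the product topology. For finite $k$, let $d$ be the maximum metric on $H_k$, and let $t(h)$ be the time of the last stop of $h$, with $t(\emptyset)=0$. We write $h|_j$ for the first $j$ stops.

The game is played in rounds. In round $k$ both players know the history $h\in H_{k-1}$. The maximizer plans a stop $(t,a)$ and the minimizer plans a stop $(s,b)$, with $s,t\geq t(h)$. The new history is
\begin{equation}\label{priority}
(h,(t,a))\ \text{ if }t\leq s,\qquad (h,(s,b))\ \text{ if }s<t.
\end{equation}
The other plan is discarded unseen. A player who wants to wait plans $T$. As in \cite{SS}, several rounds may take place at one date.

Let $(X,\X)$ be a measurable space with a filtration $(\X_t)$. Consider a kernel from $X$ to a space with a time coordinate, such as $t$ for a stop or $t(h)$ for a history. We call it \emph{adapted} if it is $\X_T$-measurable and, for each $r\leq T$, its restriction to $\{\text{time}<r\}$ is $\X_r$-measurable.

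\begin{definition}
A rule of the maximizer for round $k$ is a probability kernel $F$ from $\Omega\times H_{k-1}$ to $[0,T]\times A$, adapted to $(\F_t\otimes\B(H_{k-1}))$, such that $F(\omega,h)$ is concentrated on $[t(h),T]\times A$. A rule $G$ of the minimizer is defined in the same way, using $\mathbb G$ and $B$.
\end{definition}

So a rule is a marked randomized stopping time that depends measurably on the history. For a probability $Q$ on $\Omega\times H_{k-1}$, define the law $Q[F,G]$ on $\Omega\times H_k$ as follows: draw $(\omega,h)$ from $Q$, draw the two plans independently from $F(\omega,h)$ and $G(\omega,h)$, and apply \eqref{priority}.

\begin{definition}\label{strategy}
A reaction for round $k$ is a family $S=(S^Q)$ of rules, indexed by the probabilities $Q$ on $\Omega\times H_{k-1}$, such that
\begin{equation}\label{consistent}
S^Q=S^{Q'}\quad Q\text{-a.s.}\qquad\text{whenever }Q\ll Q'.
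\end{equation}
A strategy consists of one reaction for each round. It is plain if its rules do not depend on $Q$.
\end{definition}

Given strategies $\Tau=(S_k)$ of the maximizer and $\Rho=(R_k)$ of the minimizer, put
$$Q_0:=P,\qquad Q_k:=Q_{k-1}\big[S_k^{Q_{k-1}},R_k^{Q_{k-1}}\big].$$
By the Ionescu-Tulcea theorem these laws extend to a law $Q_\infty$ on $\Omega\times H_\infty$. For a payoff $U$ on $\Omega\times H_\infty$, let $J(\Rho,\Tau):=\int U\,dQ_\infty$, and consider
$$\overline V:=\inf_\Rho\sup_\Tau J(\Rho,\Tau)\quad\text{and}\quad\underline V:=\sup_\Tau\inf_\Rho J(\Rho,\Tau).$$

\begin{remark}\label{countable}
Plain strategies are the usual jointly measurable behavior strategies. Against any countable set of opposing strategies, a strategy acts as a single plain strategy. Indeed, if these lead to the laws $Q^i_{k-1}$, then by \eqref{consistent} we may use in round $k$ the rule indexed by $\sum_i2^{-i}Q^i_{k-1}$. Consistent families of this kind go back to Le Cam's treatment of undominated experiments \cite{LeCam}.
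\end{remark}

We can now state the main theorem.

\begin{theorem}\label{t1}
Let $U$ be bounded and $\F\otimes\B(H_\infty)$-measurable, and let $U(\omega,\cdot)$ be upper semicontinuous for every $\omega$. Then
$$\overline V=\underline V=:V.$$
The maximizer has an optimal strategy, and the minimizer has a plain $\eps$-optimal strategy for every $\eps>0$. The same holds if the game starts after round $k$, with $(\omega,h)$ drawn from any probability $Q$ on $\Omega\times H_k$.
\end{theorem}

The second theorem uses a dynamic form of the absolute continuity condition of Milgrom and Weber \cite{MW}.

\begin{itemize}
\item[(I)] $(\Omega,\F)$ is the product of standard Borel spaces $\Omega^0,\Omega^1,\Omega^2$, which carry filtrations $(\cH^i_t)$ and probabilities $P^i$, and
$$\F_t=\cH^0_t\otimes\cH^1_t,\qquad\G_t=\cH^0_t\otimes\cH^2_t,\qquad P\ll P^0\otimes P^1\otimes P^2.$$
\end{itemize}

For instance, (I) holds if the players observe independent processes. It also holds if they observe a common process and each knows a countably valued variable, however these are correlated.

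\begin{theorem}\label{t2}
(a) If $U$ is as in Theorem \ref{t1} and (I) holds, then the maximizer has a plain optimal strategy.

(b) There is a game as in Theorem \ref{t1}, on a standard Borel space, in which $V\geq2/3$ but no plain strategy of the maximizer guarantees $3/5$.
\end{theorem}

\begin{remark}\label{integrable}
Boundedness can be relaxed to $|U(\omega,\cdot)|\leq\xi(\omega)$ with $\xi\geq1$ integrable. It suffices to replace $U$ by $U/\xi$ and $P$ by the equivalent measure $\xi P/\E\xi$.
\end{remark}

Let us return to the game in which each player stops once. A strategy there consists of a randomized stopping time and a reaction, which is used if the opponent is first. Let $\bT^{ii}$ be the set of all such strategies of the minimizer. Let $\bT^i$ be the set of those strategies of the maximizer that react strictly after her stop. Both players now need strategies, since each learns from the other's stop.

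\begin{corollary}\label{c1}
Let $U(s,t)=U^1(s,t)1_{\{t\leq s\}}+U^2(s,t)1_{\{s<t\}}$, where $U^1$ and $U^2$ are bounded, measurable in $\omega$ and continuous on $[0,T]^2$. Then
$$\inf_{\Rho\in\bT^{ii}}\sup_{\Tau\in\bT^i}\E U=\sup_{\Tau\in\bT^i}\inf_{\Rho\in\bT^{ii}}\E U.$$
Under (I) this also holds in plain strategies.
\end{corollary}

\begin{proof}
Take $A=\{a\}$ and $B=\{b\}$, and let $C$ bound $|U^1|$ and $|U^2|$. Define a payoff from the first two stops, with times $t_1\leq t_2$. It is $U^1(t_2,t_1)$ for the marks $(a,b)$, $U^2(t_1,t_2)$ for $(b,a)$, and $C$ for $(b,b)$. For $(a,a)$ it is $U^1(T,t_1)$ if $t_2=T$ and $-C$ otherwise. This payoff is upper semicontinuous, so the theorems apply. The player who stops first loses nothing by planning $T$ in round 2, and then the payoff is $U$.

Finally, after a stop of the minimizer at $s<T$, replace the maximizer's time $t$ by $t\vee((s+\delta)\wedge T)$. This gives a strategy in $\bT^i$. The loss is at most the expected modulus of continuity of $U^2$ at $\delta$, which tends to $0$.
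\end{proof}

Let $V_k(Q)$ be the value of the game started after round $k$ from $Q$. The following recursion takes the place of the reduction to a Dynkin game. Its optimizations are over rules only.

\begin{corollary}
Under the assumptions of Theorem \ref{t1},
$$V_{k-1}(Q)=\max_F\inf_GV_k(Q[F,G])=\inf_G\sup_FV_k(Q[F,G]).$$
\end{corollary}

\begin{proof}
Let $F$ be the first rule used by an optimal strategy from $Q$. For every $G$, the rest of that strategy guarantees $V_{k-1}(Q)$ from $Q[F,G]$. Hence $\inf_GV_k(Q[F,G])\geq V_{k-1}(Q)$. In the same way, the $\eps$-optimal strategies of the minimizer give $\inf_G\sup_FV_k(Q[F,G])\leq V_{k-1}(Q)$.
\end{proof}

\section{Examples}

The three examples below have one stop, two stops, and an unlimited number of stops.

\subsection{Dynkin games without an order condition}
Let the payoff be $g_t1_{\{t\leq s\}}+f_s1_{\{s<t\}}$. Only the first round matters, so strategies are ordinary randomized stopping times. If $f$ and $g$ are bounded measurable processes with upper semicontinuous paths, the game has a value. The inequality $f\geq g$ is not needed.

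The same is true if $f$ and $g$ are bounded c\`adl\`ag processes, adapted and regular for a filtration that contains $\mathbb F$ and $\mathbb G$ and satisfies the usual conditions. By \cite{Bismut}, such a process is the optional projection of a continuous, not necessarily adapted, process with integrable supremum. Substituting the latter does not change $J$, so Remark \ref{integrable} applies. This one-round case needs little beyond the argument of \cite{TV}.

\subsection{Two American options and an insider}
An investor is long an American option $f$ and short an American option $g$, whose holder has inside information. The first exercise moves the market, and the remaining option then pays $\tilde f$ or $\tilde g$ instead. For a continuous utility function $\mathcal U$ and bounded continuous processes, Corollary \ref{c1} applies with
$$U^1(s,t)=\mathcal U(f_t-\tilde g_s),\qquad U^2(s,t)=\mathcal U(\tilde f_t-g_s).$$
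If both observe the prices, and the inside information is a countably valued function of the future prices, then (I) holds.

\subsection{Surviving a price war}
An incumbent and an entrant choose prices in compact sets $A$ and $B$, and revise them when they wish. Each has its own information about demand. The incumbent earns at a bounded random rate that is continuous in the two prices, and pays a fixed cost for each of his revisions before $T$. His cash $C_n$ after round $n$ is upper semicontinuous in the history, and so is
$$U=1_{\{C_n\geq0\text{ for all }n\}}.$$
If the incumbent has priority, the game whose payoff is this survival probability has a value. No bound on the number of revisions is imposed.

\section{Proof of Theorem \ref{t1}}

We write the proof for the game started from $Q_0=P$. For a start after round $k$, only the initial law and the numbering of the rounds change. For a measure $\mu$, a kernel $K$ and a function $Z$, we write $\mu KZ$ for the iterated integral. We call a function on $X\times H$, with $H$ compact metric, a \emph{test function} if it is bounded, measurable in the first variable and continuous in the second.

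\begin{lemma}\label{Un}
After changing $U$ on a $P$-null set, there are test functions $U_n$ on $\Omega\times H_n$ with $|U_n|\leq\sup|U|$ and $U_n(\omega,h|_n)\downarrow U(\omega,h)$.
\end{lemma}

\begin{proof}
Put $U_n(\omega,h):=\sup_{h'\in H_\infty}\{U(\omega,h')-nd(h,h'|_n)\}$. These functions are Lipschitz in $h$, and they decrease to $U$ by upper semicontinuity. By the projection theorem they are measurable for the completion of $\F$. Each is determined by countably many $h$. So they all become $\F$-measurable when we set them, and $U$, equal to $0$ on a suitable null set.
\end{proof}

Part (b) of the next lemma is the compactness theorem of Baxter and Chacon \cite{BC}, with marks.

\begin{lemma}\label{compact}
Let $(X,\X)$ have a filtration $(\X_t)$, and let $\theta:X\to[0,T]$ be $\X_0$-measurable. Let $\mathcal R_\theta$ be the set of adapted probability kernels from $X$ to $[0,T]\times A$ that are concentrated on $[\theta,T]\times A$.

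(a) For rational $r\in(0,T)$ let $\nu_r$ be an $\X_r$-measurable subprobability kernel, and let $\nu$ be an $\X_T$-measurable probability kernel. Let $C$ be the set on which $\nu$ is concentrated on $[\theta,T]\times A$ and restricts to $\nu_r$ on $[0,r)\times A$ for all $r$. Then some $F\in\mathcal R_\theta$ equals $\nu$ on $C$.

(b) For any probability $\mu$ on $X$, the set $\mathcal R_\theta$ modulo $\mu$-null sets is compact Hausdorff in the topology generated by the maps $F\mapsto\mu FY$, where $Y\in L^1(\mu;C([0,T]\times A))$.
\end{lemma}

\begin{proof}
(a) Let $C_r\in\X_r$ be the set on which $\nu_r$ is concentrated on $[\theta,r)\times A$ and restricts to $\nu_q$ for every rational $q<r$. These sets decrease in $r$. Put $F=\nu$ on $C$. Off $C$, let $F$ be $\sup_r1_{C_r}\nu_r$, with the missing mass placed at a fixed point of $\{T\}\times A$. The restriction of $F$ to $[0,t)\times A$ is everywhere $\sup_{r<t}1_{C_r}\nu_r$, which is $\X_t$-measurable.

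(b) The probability kernels form a weak* compact subset of the dual of $L^1(\mu;C([0,T]\times A))$. Consider the following conditions:
\begin{itemize}
\item $\int(\theta-t)^+dF=0$ a.s.;
\item $Ff\in L^\infty(\X_T)$ for every continuous $f$;
\item $Ff\in L^\infty(\X_r)$ for every continuous $f$ that vanishes on $[r,T]\times A$.
\end{itemize}
They are weak* closed and hold on $\mathcal R_\theta$. Conversely, if they hold, then $F$ and its restrictions have versions $\nu$ and $\nu_r$ as in (a), with $\mu(C)=1$.
\end{proof}

Apply (b) with $X=\Omega\times H_{k-1}$, $\theta=t(h)$ and $\mu=Q$. For $Q\ll Q'$, the passage from $Q'$-classes of rules to $Q$-classes is continuous, since $Y$ can be multiplied by $dQ/dQ'$. So \eqref{consistent} is a closed condition. By Tychonoff's theorem, the maximizer's reactions for round $k$ form a compact convex set $\mathcal S_k$.

Fix a probability $\beta$ on $B$ with full support. Let $\mathcal A$ be the set of test functions $g(\omega,h,s,b)$ that are $\G_s$-measurable in $\omega$ for each $(h,s,b)$. A rule $G$ of the minimizer is \emph{smooth} if its restriction to $[t(h),T)\times B$ is $g\,ds\,d\beta$ for some nonnegative $g\in\mathcal A$.

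\begin{lemma}\label{smooth}
Let $G$ be a rule of the minimizer whose restriction to $[0,T)\times B$ is absolutely continuous with respect to $ds\,d\beta$ for every $(\omega,h)$. For every $Q$ there are smooth rules $G_m$ such that $Q[F,G_m]\to Q[F,G]$ in total variation for all $F$.
\end{lemma}

\begin{proof}
The minimizer's plans at $T$ are never executed. So it suffices to approximate $G$ on $[0,T)\times B$ in $Q$-mean total variation.

Let $t_i=iT/m$, and split $B$ into finitely many Borel cells of diameter at most $1/m$. For each cell $C$, spread the mass $G([t_{i-1},t_i)\times C)$ evenly, with respect to $ds\,d\beta$, over $(t_i,t_{i+1}]\times C$. These operations are contractions of $L^1(ds\,d\beta)$ and converge strongly to the identity. The resulting density is a finite sum of terms $\xi(\omega,h)1_{(t_i,t_{i+1}]}(s)1_C(b)$, where $\xi$ is bounded and $\G_{t_i}\otimes\B(H_{k-1})$-measurable. Each term is an $L^1(dQ\,ds\,d\beta)$-limit of elements of $\mathcal A$. Taking positive parts, we get nonnegative $g_m\in\mathcal A$ that approximate $G$.

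It remains to make the mass at most $1$. Put
$$c_m(s):=\int_{t(h)}^{s\vee t(h)}\!\!\int_Bg_m\,d\beta\,dr,\qquad\psi_m(x):=1\wedge m(1-x)^+.$$
Then $g_m\psi_m(c_m)\in\mathcal A$, and its mass on $[t(h),T)\times B$ is $\int_0^{c_m(T)}\psi_m\leq1$. The mass lost is at most $1/m+(c_m(T)-1)^+$, which tends to $0$ in $L^1(Q)$. Put the remaining mass at time $T$.
\end{proof}

For a function $Z$ of $(\omega,h')\in\Omega\times H_k$ and a rule $F$, suppressing $\omega$, define
\begin{align*}
DZ(h,t,a)&:=Z\big(h,(t\vee t(h),a)\big)+\int_{t(h)}^{t\vee t(h)}\!\!\int_BZ\big(h,(s,b)\big)\,\beta(db)\,ds,\\
\Pi^FZ(h)&:=\int DZ(h,t,a)\,F(h;dt,da).
\end{align*}
The operator $D$ maps test functions to test functions, and the kernel $\Pi^F$ has mass at most $1+T$. For a smooth rule $G$ with density $g$, define the test function
$$\ell\big(h,(t,a)\big):=1-\int_{t(h)}^t\int_Bg\,d\beta\,ds,\qquad\ell\big(h,(s,b)\big):=g(h,s,b).$$
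By \eqref{priority},
\begin{equation}\label{density}
Q[F,G]=\ell\cdot Q\Pi^F.
\end{equation}

Thus smooth rules can be absorbed into the payoff, which leaves a one-player problem. The next lemma shows that its value is almost the integral of one test function, uniformly over all adapted ways of generating the initial history.

\begin{lemma}\label{key}
Let $(X,\X,\mu)$ be a probability space with a filtration $(\X_t)$. Let $k\leq n$, and let $Z$ be a test function on $X\times H_n$. For a bounded adapted kernel $K$ from $X$ to $H_k$, put
$$\Psi(K):=\sup_{F_{k+1},\dotsc,F_n}\mu K\Pi^{F_{k+1}}\cdots\Pi^{F_n}Z,$$
where the rules are defined with $(X,\X_t)$ in place of $(\Omega,\F_t)$. For all $\eps,M>0$ there is a test function $Z'$ on $X\times H_k$ such that
$$|\Psi(K)-\mu KZ'|\leq\eps$$
for every adapted $K$ with mass at most $M$.
\end{lemma}

\begin{proof}
If $K$ is adapted, then so is $K\Pi^F$. Indeed, its restriction to $\{\text{time}<r\}$ involves only the restrictions of $K$ and $F$ to $\{\text{time}<r\}$ and the numbers $1-F([0,s]\times A)$ for $s<r$. By backward induction, it therefore suffices to treat $n=k+1$.

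Let $Y:=DZ$ and fix $\delta>0$. Let $m_\delta(x)$ be the supremum of $|Y(x,h,t,a)-Y(x,h',t',a)|$ over $a\in A$, $d(h,h')\leq\delta$ and $|t-t'|\leq2\delta$. By dominated convergence, $\mu m_\delta\to0$ as $\delta\downarrow0$.

Choose finitely many $h_i\in H_k$ and a continuous partition of unity $(\chi_i)$ such that $d(h,h_i)<\delta$ on $\{\chi_i>0\}$. Put $u_i:=(t(h_i)+\delta)\wedge T$. On $\{\chi_i>0\}$ we have $t(h)\leq u_i\leq t(h)+2\delta$, and $t(h)<u_i$ unless $u_i=T$. Hence the kernel $\chi_i\cdot K$ and its mass $w_i$ are $\X_{u_i}$-measurable.

Let $Y_i(x,t,a):=Y(x,h_i,t,a)$. By Lemma \ref{compact}, some $F^i\in\mathcal R_{u_i}$ maximizes $\mu FY_i$. If $F'\in\mathcal R_{u_i}$ and $w$ is $\X_{u_i}$-measurable with values in $[0,1]$, then $wF'+(1-w)F^i\in\mathcal R_{u_i}$. Taking $w=w_i/M$ gives
\begin{equation}\label{paste}
\mu(w_iF'Y_i)\leq\mu(w_iF^iY_i).
\end{equation}
Define $Z'(x,h):=\sum_i\chi_i(h)(F^iY_i)(x)$, which does not depend on $K$. The rule $\sum_i\chi_i(h)F^i(x)$ shows that $\Psi(K)\geq\mu KZ'-M\mu m_\delta$.

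Conversely, take any rule $F$. Let $F_i'$ be the image of
$$\frac1{w_i(x)}\int\chi_i(h)F(x,h;\cdot)\,K(x,dh)$$
under $(t,a)\mapsto(t\vee u_i,a)$, with $F_i':=F^i$ on $\{w_i=0\}$. Then $F_i'\in\mathcal R_{u_i}$. No time is moved by more than $2\delta$, so \eqref{paste} yields
$$\mu K\Pi^FZ\leq\sum_i\mu(w_iF_i'Y_i)+M\mu m_\delta\leq\mu KZ'+M\mu m_\delta.$$
Now take $\delta$ small.
\end{proof}

For $k\geq0$, let $\Gamma_k$ be the set of pairs $\gamma=(n,(p_i,\Rho^i)_{i\in I})$ of the following kind. The integer $n$ exceeds $k$, and $(p_i,\Rho^i)$ is a finite lottery, with $p_i>0$, over plain strategies of the minimizer whose rules are smooth in all rounds after round $k$. Let $Q^i_j$ be the laws generated by $\Rho^i$ and $\Tau$, and put
$$J(\gamma,\Tau):=\sum_ip_i\int U_n\,dQ^i_n.$$
Let $\Phi(\gamma;S_1,\dotsc,S_j)$ be the supremum of $J(\gamma,\Tau)$ over the strategies $\Tau$ that begin with the reactions $S_1,\dotsc,S_j$. By Remark \ref{countable}, the later reactions may be taken to be single rules. The candidate for the value is
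$$W:=\inf_{\gamma\in\Gamma_0}\Phi(\gamma).$$

\begin{lemma}\label{continuous}
For fixed $S_1,\dotsc,S_{k-1}$ and $\gamma\in\Gamma_{k-1}$, the map $S\mapsto\Phi(\gamma;S_1,\dotsc,S_{k-1},S)$ is affine and continuous on $\mathcal S_k$.
\end{lemma}

\begin{proof}
Take
$$X:=I\times\Omega\times H_{k-1},\quad\mu:=\sum_ip_i\delta_i\otimes Q^i_{k-1},\quad\X_t:=\{\emptyset,I\}\otimes\F_t\otimes\B(H_{k-1}).$$
Let $\bar Q:=\sum_ip_iQ^i_{k-1}$ and $F:=S^{\bar Q}$. Then $K^F:=\Pi^F$ is an adapted kernel from $X$ to $H_k$. Put $Z:=U_n\prod_{j=k}^n\ell^i_j$, where $\ell^i_j$ belongs to the rule of $\Rho^i$ in round $j$. By \eqref{consistent} and \eqref{density}, the map in question equals $\Psi(K^F)$.

By Lemma \ref{key}, it is a uniform limit of maps $F\mapsto\mu K^FZ'=\mu F(DZ')$. These are affine in $F$. They are continuous because each $Q^i_{k-1}\ll\bar Q$.
\end{proof}

For $\delta>0$, the \emph{$\delta$-delay} of a stop $(s,b)$ is the random stop $(s',b')$ defined as follows. The time is $s'=(s+\delta\zeta)\wedge T$, with $\zeta$ uniform on $(0,1)$. Independently, $b'$ has the law $\beta$ conditioned on the open $\delta$-ball around $b$. Let $K_\delta$ be the kernel on $H_k$ that $\delta$-delays the last stop if it is the minimizer's, and does nothing otherwise. Let $K_0$ be the identity.

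The next lemma is where priority is needed.

\begin{lemma}\label{delay}
For any $S_1,\dotsc,S_k$,
$$\inf_{\gamma\in\Gamma_k}\Phi(\gamma;S_1,\dotsc,S_k)\geq\inf_{\gamma\in\Gamma_{k-1}}\Phi(\gamma;S_1,\dotsc,S_k).$$
\end{lemma}

\begin{proof}
Fix $\gamma\in\Gamma_k$. Define $X$, $\mu$ and $\X_t$ as in the previous proof, with $k$ in place of $k-1$. For a law $\nu$ on $X$, let $\Theta(\nu)$ be the supremum of the expectation of $U_n$ over the maximizer's rules after round $k$, when $(i,\omega,h)$ has law $\nu$ and the minimizer continues with $\Rho^i$. Then $\Theta$ is Lipschitz in total variation, and $\Theta(\mu)=\Phi(\gamma;S_1,\dotsc,S_k)$.

Let $\mu_\delta$ be obtained from $\mu$ by applying $K_\delta$ to the history. Use Lemma \ref{key} with $Z:=U_n\prod_{j=k+1}^n\ell^i_j$. The kernels $K_\delta$ are $\X_0$-measurable, hence adapted, and $\mu K_\delta Z'\to\mu K_0Z'$ for every test function $Z'$. Therefore $\Psi(K_\delta)\to\Psi(K_0)=\Theta(\mu)$. Also $\Theta(\mu_\delta)\leq\Psi(K_\delta)$, since the rules in $\Psi$ may use the undelayed history as well. Thus
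\begin{equation}\label{limsup}
\limsup_{\delta\downarrow0}\Theta(\mu_\delta)\leq\Theta(\mu).
\end{equation}

Now let each $\Rho^i$ apply the $\delta$-delay to its \emph{plan} in round $k$, and let $\mu_\delta'$ be the resulting law on $X$. The laws $Q^i_{k-1}$ are unchanged, and hence so is the maximizer's rule in round $k$. Couple $\mu_\delta$ and $\mu'_\delta$ by using the same $(t,a)$, $(s,b)$ and $(s',b')$. If $t\leq s$, both record $(t,a)$, because ties go to the maximizer. If $s'<t$, both record $(s',b')$. So the two outcomes differ with probability at most
\begin{equation}\label{coupling}
\operatorname{Prob}(0<t-s\leq\delta),
\end{equation}
which tends to $0$. Hence \eqref{limsup} also holds for $\mu'_\delta$.

The delayed rules are absolutely continuous. By Lemma \ref{smooth} we may replace them by smooth rules, changing $\mu'_\delta$ as little as we wish. This produces an element of $\Gamma_{k-1}$.
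\end{proof}

\begin{lemma}\label{lower}
There is a strategy $\Tau^*$ such that $J(\Rho,\Tau^*)\geq W$ for every $\Rho$.
\end{lemma}

\begin{proof}
We choose reactions $S_1,S_2,\dotsc$ such that
\begin{equation}\label{invariant}
\Phi(\gamma;S_1,\dotsc,S_k)\geq W\quad\text{for all }\gamma\in\Gamma_k.
\end{equation}
For $k=0$ this is the definition of $W$. Suppose that it holds for $k-1$, and put $\phi(\gamma,S):=\Phi(\gamma;S_1,\dotsc,S_{k-1},S)$ on $\Gamma_{k-1}\times\mathcal S_k$.

By Lemma \ref{continuous}, $\phi$ is affine and continuous on the compact convex set $\mathcal S_k$. Given $\gamma,\gamma'\in\Gamma_{k-1}$ and $\lambda\in(0,1)$, form $\gamma''$ from the compound lottery and the larger of the two integers. Since $(U_n)$ decreases,
$$\phi(\gamma'',\cdot)\leq\lambda\phi(\gamma,\cdot)+(1-\lambda)\phi(\gamma',\cdot).$$
These properties imply the hypotheses of Fan's minimax theorem \cite[Theorem 2]{Fan}, which gives
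$$\max_S\inf_\gamma\phi(\gamma,S)=\inf_\gamma\max_S\phi(\gamma,S)=\inf_{\gamma\in\Gamma_{k-1}}\Phi(\gamma;S_1,\dotsc,S_{k-1})\geq W.$$
Let $S_k$ attain the maximum. Lemma \ref{delay} gives \eqref{invariant} for $k$.

Let $\Tau^*:=(S_k)$, and take any $\Rho$. By Remark \ref{countable} we may assume that $\Rho$ is plain. Let $\gamma\in\Gamma_k$ consist of $n=k+1$ and the strategy that follows $\Rho$ for $k$ rounds and then always plans $T$. Since $U_{k+1}\leq U_k$, \eqref{invariant} gives $\int U_k\,dQ_k\geq W$. Let $k\to\infty$.
\end{proof}

\begin{lemma}\label{upper}
For every $\eps>0$ there is a plain $\Rho$ such that $J(\Rho,\Tau)\leq W+\eps$ for every $\Tau$.
\end{lemma}

\begin{proof}
Take $\gamma\in\Gamma_0$ with $\Phi(\gamma)\leq W+\eps$. We convert its lottery into a strategy by Kuhn's construction. Let $G^i_k$ be the rules of $\Rho^i$. Put $L^i_k:=\prod_{j\leq k}\ell^i_j$ and $L_k:=\sum_ip_iL^i_k$, and define
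$$G_{k+1}:=\sum_i\frac{p_iL^i_k}{L_k}G^i_{k+1},$$
using the weights $p_i$ where $L_k=0$. On $\{t(h)<r\}$ the weights are $\G_r\otimes\B(H_k)$-measurable, so $G_{k+1}$ is a rule. Let $\Rho:=(G_k)$.

By Remark \ref{countable} it suffices to consider a plain $\Tau=(F_k)$. By \eqref{density} and induction,
$$Q_k=L_k\cdot P\Pi^{F_1}\cdots\Pi^{F_k}=\sum_ip_iQ^i_k.$$
Hence $J(\Rho,\Tau)\leq\int U_n\,dQ_n=J(\gamma,\Tau)\leq W+\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Lemmas \ref{lower} and \ref{upper} give $\overline V\leq W\leq\underline V$ and the required strategies. The inequality $\underline V\leq\overline V$ always holds.
\end{proof}

\section{Some insight into the measurability of strategies}

The strategy $\Tau^*$ comes from Tychonoff's theorem. To obtain a plain strategy, we let the maximizer answer a stop as if it had been slightly delayed, and then send the delay to zero. Under (I) this limit can be taken measurably.

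\subsection{Proof of Theorem \ref{t2}(a)}
Fix the maximizer's rules $F_1,\dotsc,F_k$. Call a function $w(\omega^0,h)$ on $\Omega^0\times H_k$ \emph{public} if it is $\cH^0_T\otimes\B(H_k)$-measurable and $w1_{\{t(h)<r\}}$ is $\cH^0_r\otimes\B(H_k)$-measurable for every $r$. The next lemma is a conditional form of the familiar fact that a bounded sequence in a Hilbert space has convergent convex combinations.

\begin{lemma}\label{weights}
Assume (I). Let $f_m(\omega^0,\omega^1,h)$, $m\geq1$, be measurable functions with values in the unit ball of $\ell^2$. There are public weights $w^j_m\geq0$, with $\sum_{m\geq j}w^j_m=1$, such that $\sum_{m\geq j}w^j_mf_m$ converges $Q_k$-a.s.\ as $j\to\infty$, for every plain strategy of the minimizer.
\end{lemma}

\begin{proof}
By absolute continuity we may assume that $P=P^0\otimes P^1\otimes P^2$.

First, the conditional law of $\omega^1$ given $(\omega^0,\omega^2,h)$ has a version $\pi(\omega^0,h;d\omega^1)$ that does not depend on the minimizer's strategy. This follows by induction on the round, starting from $P^1$, because her rules do not depend on $\omega^1$. After her stop at $s$, multiply $\pi$ by $F((s,T]\times A)$ and normalize. After his stop $z$, condition $\pi(d\omega^1)F(dz)$ on $z$.

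Second, we use the prediction process of $\omega^0$. Give $\Omega^0$ a compact metric that generates its $\sigma$-field, and let $p_q$ be a regular conditional law of $\omega^0$ given $\cH^0_q$. Let $q_n(h)$ be the first multiple of $T2^{-n}$ strictly above $t(h)$, capped at $T$. Put $p(\omega^0,h):=\lim_np_{q_n(h)}(\omega^0)$, and $p:=P^0$ where there is no limit. By martingale regularity, for almost every $\omega^0$ the limit exists for all $h$. For a bounded $(\cH^0_t)$-adapted kernel $K$ to $H_k$ and a bounded Borel function $\xi$,
\begin{equation}\label{predict}
\E\int\xi(\omega^0,h)\,K(dh)=\E\iint\xi(\tilde\omega,h)\,p(\omega^0,h;d\tilde\omega)\,K(dh).
\end{equation}
Indeed, this holds with $p_{q_n(h)}$ in place of $p$. It passes to the limit for continuous $\xi$, and both sides are finite measures in $\xi$.

For each $(\omega^0,h)$ define a Hilbert seminorm by
$$\|f\|^2:=\iint|f(\tilde\omega,\omega^1,h)|^2\,\pi(\tilde\omega,h;d\omega^1)\,p(\omega^0,h;d\tilde\omega).$$
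For fixed $f$ this is a public function. The conditional law of $h$ given $\omega^0$ is adapted, by Fubini's theorem. Hence \eqref{predict} shows that, for every set $C$ with public indicator,
\begin{equation}\label{isometry}
\int_C|f|^2\,dQ_k=\int_C\|f\|^2\,dQ_k.
\end{equation}

Let $\mathcal D_j$ be the countable set of rational convex combinations of $f_j,f_{j+1},\dotsc$, in a fixed enumeration. Put $e_j:=\inf_{f\in\mathcal D_j}\|f\|^2$ and $e:=\lim_je_j$. Let $N_j$ be the first index $N\geq j$ with $e_N\geq e-4^{-j}$. Select the first element of $\mathcal D_{N_j}$ with $\|f\|^2\leq e+4^{-j}$. Its coefficients $w^j_m$ are public.

If $f$ and $f'$ are selected at steps $j$ and $j+1$, then $(f+f')/2\in\mathcal D_{N_j}$. The parallelogram law gives $\|f-f'\|^2\leq8\cdot4^{-j}$. Apply \eqref{isometry} on each of the countably many sets where the pair $(f,f')$ is constant. The squared $L^2(Q_k)$-distance between consecutive combinations is then at most $8\cdot4^{-j}$, which implies almost sure convergence.
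\end{proof}

Call a plain strategy $\Tau$ \emph{$k$-optimal} if $J(\gamma,\Tau)\geq V$ for all $\gamma\in\Gamma_k$. A $0$-optimal strategy exists. Indeed, let $F_k$ be the rule of $\Tau^*$ indexed by the normalization of $P\Pi^{F_1}\cdots\Pi^{F_{k-1}}$. By \eqref{density} and \eqref{consistent}, $(F_k)$ acts as $\Tau^*$ against smooth rules.

\begin{lemma}\label{extend}
Assume (I). If $\Tau=(F_n)$ is $(k-1)$-optimal, then there is a $k$-optimal strategy with the same first $k$ rules.
\end{lemma}

\begin{proof}
For $x=(\omega,h)\in\Omega\times H_k$ and $n>k$, define the measures
$$\lambda^m_n(x):=K_{1/m}\Pi^{F_{k+1}}\cdots\Pi^{F_{n-1}},\qquad\Lambda^m_n(x):=\lambda^m_n(x)\otimes F_n$$
on $H_{n-1}$ and on $H_{n-1}\times[0,T]\times A$. Both are adapted, the time coordinate of the second being the planned time. The sequences $(\Lambda^m_n)_{n>k}$ lie in a product of weakly compact convex sets of measures. This product embeds affinely and homeomorphically in the unit ball of $\ell^2$.

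By Lemma \ref{weights}, the combinations $\bar\Lambda^j:=\sum_{m\geq j}w^j_m\Lambda^m$ converge to some $\Lambda$ on a set $C$ with $Q_k(C)=1$ for every plain strategy of the minimizer. The combinations and their first marginals are adapted, since the weights are public. Let $\lambda_n$ be the first marginal of $\Lambda_n$. Passing to the limit on $C$, we get
\begin{equation}\label{chain}
\lambda_{k+1}=\delta_h,\qquad\lambda_{n+1}Z=\Lambda_n(DZ)\quad\text{for continuous }Z.
\end{equation}

We next recover rules from $\Lambda$. On the open sets $\{\text{time}<r\}$, the measures $\lambda_n$ and $\Lambda_n$ are vague limits of $\F_r\otimes\B(H_k)$-measurable kernels. So on $C$ these restrictions agree with $\F_r\otimes\B(H_k)$-measurable kernels. Finite kernels between standard Borel spaces can be disintegrated measurably in the parameter \cite[Chapter 1]{Kal}. For rational $r$, this gives $\F_r\otimes\B(H_k)\otimes\B(H_{n-1})$-measurable subprobability kernels $\nu_r$ with $\Lambda_n|_{\{t<r\}}=\lambda_n\otimes\nu_r$ on $C$. In the same way, using $\F_T$, we get $\Lambda_n=\lambda_n\otimes\nu$ on $C$.

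For $x\in C$, uniqueness of disintegrations shows that $\nu$ restricts to every $\nu_r$, $\lambda_n(x)$-a.e. Moreover $\Lambda_n(x)$ is concentrated on the closed set where $h'$ extends $h$ and $t\geq t(h')$. Apply Lemma \ref{compact}(a) with $\theta=t(h')$, and substitute $h=h'|_k$. We obtain a rule $F'_n$ with $\Lambda_n=\lambda_n\otimes F'_n$ on $C$. By \eqref{chain},
$$\lambda_{n+1}=\Pi^{F'_{k+1}}\cdots\Pi^{F'_n}\quad\text{on }C.$$
Let $\Tau':=(F_1,\dotsc,F_k,F'_{k+1},F'_{k+2},\dotsc)$.

Take $\gamma=(n,\Rho)\in\Gamma_k$. By linearity it is enough to consider such degenerate lotteries. Define $\Rho^j$ by changing round $k$ as follows. The minimizer draws her plan $(s,b)$, draws $m\geq j$ with probabilities $w^j_m(\omega^0,(h,(s,b)))$, and applies the $1/m$-delay. Since the weights are public, this is a rule of the minimizer, and it is absolutely continuous. By Lemma \ref{smooth} and $(k-1)$-optimality, the expectation of $U_n$ under $\Rho^j$ and $\Tau$ is at least $V$. With $Z:=U_n\prod_{i=k+1}^n\ell_i$, the coupling \eqref{coupling} then gives
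$$V\leq\lim_j\int\bar\Lambda^j_n(DZ)\,dQ_k=\int\Lambda_n(DZ)\,dQ_k=J(\gamma,\Tau').\qedhere$$
\end{proof}

Apply Lemma \ref{extend} for $k=1,2,\dotsc$. Each rule changes only finitely often, so this defines a plain strategy $\Tau$. For every $k$, it agrees with a $k$-optimal strategy in the first $k$ rounds. As at the end of the proof of Lemma \ref{lower}, $\int U_k\,dQ_k\geq V$ against every $\Rho$. Hence $\Tau$ is optimal.\qed

\subsection{Proof of Theorem \ref{t2}(b)}
The minimizer will choose a branch of a tree, and the maximizer will have to guess its color from a noisy coloring. The Baire category step is inspired by Blackwell \cite{Black}.

Let $\eps=1/100$. In the tree, each node of depth $n$ has $M_n$ children, so there are $N_n=M_0\cdots M_{n-1}$ nodes of depth $n$. Choose integers $L_n$ and $M_n$ recursively such that
\begin{equation}\label{sizes}
\sum_nN_n/L_n\leq\eps,\qquad\sum_n(n+1)N_n2^{L_n}/M_n\leq\eps.
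\end{equation}
Let $B$ be the compact space of branches, let $[v]$ be the set of branches through $v$, and let $A=\{0,1\}$.

\emph{The information.} Each node $v$ independently flags one uniformly chosen child $c(v)$. A node is \emph{free} if neither it nor any of its ancestors is flagged. Otherwise, its \emph{anchor} is the first flagged node on the path to it.

We construct three colorings $z^1,z^2,z^3$ of the nodes by $0$ and $1$, in breadth-first order. The root has color $0$. In $z^j$, a child of $v$ differs from $v$ exactly when it belongs to a set $R^j_v$. At a node $v$ of depth $n$, draw $\sigma$ uniformly from $\{2,4,\dotsc,2^{L_n}\}$, and choose the sets uniformly at random subject to the following requirements.
\begin{itemize}
\item If $v$ is free, the three sets are equal and have size $\sigma$.
\item If $v$ is not free and its three colors equal that of its anchor, the sets are disjoint and have size $\sigma$.
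\item If only $z^j(v)$ differs from the color of the anchor, the other two sets are disjoint and have size $\sigma$, and $R^j_v$ is their union.
\end{itemize}
By induction, the three colors agree at free nodes and at anchors, and at any other node at most one differs from the color of the anchor. So the cases are exhaustive.

Given $c$ and all earlier draws, $R^j_v$ is a uniform set of size $\sigma$ or a uniform set of size $2\sigma$. These two laws are at total variation distance $1/L_n$. Coupling node by node, we see that
\begin{equation}\label{indep}
(c,z^j)\text{ is within }\eps\text{ in total variation of a pair with independent components,}
\end{equation}
the first of which has the law of $c$.

Let $\iota$ be uniform on $\{1,2,3\}$ and independent of everything else. From time $0$, the minimizer knows $(c,z^1,z^2,z^3)$, and the maximizer knows only $z:=z^\iota$.

\emph{The payoff.} Let $O_i$ be the open set of branches through an anchor of color $i$. If the minimizer stops first with mark $b$ and the maximizer stops second with mark $a$, the payoff is $1-1_{\{b\in O_{1-a}\}}$. If the minimizer makes the first two stops, it is $1$. If the maximizer stops first, at time $t$, it is $1_{\{t=T\}}$. This payoff is upper semicontinuous.

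\emph{The value is at least $2/3$.} Fix a strategy of the minimizer. Let the maximizer plan $T$, and answer a stop $(s,b)$ at once with the mark $z(b|_n)$. Suppose that $b$ passes through an anchor. Once $n$ exceeds the depth of that anchor, the answer is wrong for at most one value of $\iota$. Since $\iota$ is independent of her information and of $b$, letting $n\to\infty$ shows that $V=\overline V\geq2/3$.

\emph{Plain strategies.} Fix a plain strategy of the maximizer. Let $f(z,b)$ be the probability that he answers the stop $(0,b)$ with the mark $1$. This is a Borel function.

For each $z$ and each node $v$, there is a node $w$, equal to or below $v$, such that $f(z,\cdot)$ stays in one interval $[m\eps,(m+1)\eps)$ on a comeager subset of $[w]$. Indeed, one of these finitely many level sets is nonmeager in $[v]$, and it has the Baire property. Let $w(z,v)$ be the first such node. It is Borel in $z$, because category quantifiers preserve Borel sets \cite[Theorem 16.1]{Kechris}.

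Let $E_j$ be the event that, for some $v$, the path from $v$ to $w(z^j,v)$ enters a flagged node. If $c$ and $z^j$ were independent, its probability would be at most
$$\sum_nN_n\sum_{m\geq n}1/M_m\leq\eps.$$
So $P(E_j)\leq2\eps$ by \eqref{indep}. Let $E_0$ be the event that $c(v)\in R^1_v$ for some free $v$. By \eqref{sizes}, $P(E_0)\leq\eps$.

Suppose that none of $E_0,\dotsc,E_3$ occurs. Let $v_0$ be the root, and put $v_j:=w(z^j,v_{j-1})$ for $j=1,2,3$. Then $v_3$ is free, and $\bar f:=\frac13\sum_jf(z^j,\cdot)$ oscillates by at most $\eps$ on a comeager subset $C$ of $[v_3]$.

Anchors of both colors lie below $v_3$. The node $c(v_3)$ has the color of $v_3$, and $c(u)$ has the other color for any $u\in R^1_{v_3}$. Since $C$ is dense in $[v_3]$, there are $b_0\in C\cap O_0$ and $b_1\in C\cap O_1$. Given the minimizer's information, the plans $(0,b_0)$ and $(0,b_1)$, followed by waiting, give the maximizer at most $1-\bar f(b_0)$ and $\bar f(b_1)$ respectively. One of these is at most $(1+\eps)/2$.

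By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, she can select such a branch as a Borel function of her information, outside a null set. The expected payoff is then at most $(1+\eps)/2+7\eps<3/5$.\qed

\medskip
The payoff in this example is discontinuous in the mark $b$. We do not know whether plain strategies suffice without (I) when $U(\omega,\cdot)$ is continuous.

\begin{thebibliography}{99}
\bibitem{BC} J.~R. Baxter and R.~V. Chacon, \emph{Compactness of stopping times}, Z. Wahrsch. Verw. Gebiete, 40 (1977).
\bibitem{BZ1} E.~Bayraktar and Z.~Zhou, \emph{On zero-sum optimal stopping games}, arXiv:1408.3692.
\bibitem{BZ2} E.~Bayraktar and Z.~Zhou, \emph{On a stopping game in continuous time}, Proc. Amer. Math. Soc., 144 (2016).
\bibitem{Bismut} J.-M. Bismut, \emph{R\'egularit\'e et continuit\'e des processus}, Z. Wahrsch. Verw. Gebiete, 44 (1978).
\bibitem{Black} D.~Blackwell, \emph{There are no Borel SPLIFs}, Ann. Probab., 8 (1980).
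\bibitem{DEG} T.~De~Angelis, E.~Ekstr\"om and K.~Glover, \emph{Dynkin games with incomplete and asymmetric information}, Math. Oper. Res., 47 (2022).
\bibitem{DHP} T.~De~Angelis, D.~Hobson and J.~Palczewski, \emph{Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight}, arXiv:2611.37163.
\bibitem{DMP} T.~De~Angelis, N.~Merkulov and J.~Palczewski, \emph{On the value of non-Markovian Dynkin games with partial and asymmetric information}, Ann. Appl. Probab., 32 (2022).
\bibitem{DPS} T.~De~Angelis, J.~Palczewski and J.~Smith, \emph{Martingale theory for Dynkin games with asymmetric information}, arXiv:2510.15616.
\bibitem{Fan} K.~Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A., 39 (1953).
\bibitem{GG} F.~Gensbittel and C.~Gr\"un, \emph{Zero-sum stopping games with asymmetric information}, Math. Oper. Res., 44 (2019).
\bibitem{Grun} C.~Gr\"un, \emph{On Dynkin games with incomplete information}, SIAM J. Control Optim., 51 (2013).
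\bibitem{Kal} O.~Kallenberg, \emph{Random Measures, Theory and Applications}, Springer, 2017.
\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{LS} R.~Laraki and E.~Solan, \emph{The value of zero-sum stopping games in continuous time}, SIAM J. Control Optim., 43 (2005).
\bibitem{LeCam} L.~Le~Cam, \emph{Sufficiency and approximate sufficiency}, Ann. Math. Statist., 35 (1964).
\bibitem{MW} P.~R. Milgrom and R.~J. Weber, \emph{Distributional strategies for games with incomplete information}, Math. Oper. Res., 10 (1985).
\bibitem{SS} L.~K. Simon and M.~B. Stinchcombe, \emph{Extensive form games in continuous time: pure strategies}, Econometrica, 57 (1989).
\bibitem{TV} N.~Touzi and N.~Vieille, \emph{Continuous-time Dynkin games with mixed strategies}, SIAM J. Control Optim., 41 (2002).
\bibitem{Zhou} Z.~Zhou, \emph{Multi-player stopping games in continuous time}, arXiv:1509.03950.
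\end{thebibliography}

\end{document}
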